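\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Successive Refinement using Broadcast Advantage:\\ A Short Proof for Two Gaussian Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the DiSAC2 scheme of Chen, Barrenetxea and Vetterli, two encoders overhear each other and take turns describing correlated sources. For Gaussian sources and quadratic distortion, those authors used Gaussian test channels to show that each of three stages ends on the sum-rate surface of distributed two-encoder source coding. We give a short proof of this theorem in the same model. One orthogonal projection shows that a stage of rate $R$ multiplies both the cross-covariance of the two errors and the determinant of their covariance matrix by $e^{-2R}$. The equation of the surface follows at once, for any number of stages and any order of the encoders. We also show that block codes attain the same distortions in the limit of long blocks.
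\end{abstract}

\section{Introduction}
\label{sec1}
Wireless cameras that watch one scene record correlated data, and each can often hear what its neighbor sends to the base station (BS). Chen, Barrenetxea and Vetterli~\cite{Chen2010} built a layered code on this observation, called \textit{two-encoder Distributed Successive Approximation Coding using Broadcast Advantage (DiSAC2)}. At each stage one encoder quantizes the part of its source that cannot be predicted from the earlier messages, and the BS improves its estimates of both sources.

The main theorem of~\cite{Chen2010} concerns three stages, Gaussian sources and quadratic distortion. It says that, whatever the rates, every stage ends on the \textit{Wagner Surface}: the sum-rate bound for \textit{distributed two-encoder source coding (DSC2)}, in which the encoders do not hear each other~\cite{Wagner2008}. The proof there computes a conditional density for each stage and substitutes the resulting variances into a formula containing a square root. The third variance already requires an appendix, and the calculations for the last two stages are left to another manuscript.

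In this paper we avoid computing the individual distortions. Their product is
\begin{equation*}
D_XD_Y=\Delta+c^2,
\end{equation*}
where $c$ is the cross-covariance of the two errors and $\Delta$ is the determinant of their covariance matrix. A stage of rate $R$ multiplies both $c$ and $\Delta$ by $e^{-2R}$, whichever encoder is active. For unit-variance sources with correlation $\rho$, a total rate $S$ therefore gives
\begin{equation*}
D_XD_Y=(1-\rho^2)e^{-2S}+\rho^2e^{-4S},
\end{equation*}
which is the equation of the surface. The argument needs no density, integral or matrix inverse.

Sec.~\ref{sec2} describes earlier work. Sec.~\ref{sec3} defines the scheme in the test-channel model of~\cite{Chen2010} and gives the proof. Sec.~\ref{sec4}, on which that proof does not depend, passes from test channels to block codes.

\section{Related work}
\label{sec2}
\subsection{Multiterminal source coding}
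The quadratic Gaussian DSC2 rate region was determined by Wagner, Tavildar and Viswanath~\cite{Wagner2008}. As in~\cite{Chen2010}, their theorem serves here only to identify the benchmark. Writing the sum-rate bound as a quadratic in $e^{-2S}$ is a known device, used in Courtade's proof of the converse~\cite{Courtade2016}.

The closest algebra to ours is in \cite[Sec.~4]{Wagner2008}. There the error covariance of a distributed Gaussian test channel is written as $(\Sigma^{-1}+\Lambda)^{-1}$, with $\Sigma$ the source covariance and $\Lambda$ diagonal. Comparing off-diagonal entries gives, in our notation, $c/\Delta=\rho/(1-\rho^2)$, and the sum-rate is a ratio of determinants under a logarithm. One could prove the theorem of~\cite{Chen2010} by reducing DiSAC2 to such a channel and then repeating that calculation. Following $c$ and $\Delta$ separately makes both steps unnecessary.

\subsection{Successive approximation coding}
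Equitz and Cover~\cite{Equitz1991} characterized the successively refinable single sources, which include the quadratic Gaussian one. Chen and Berger~\cite{Berger2008} studied a distributed version for the Gaussian CEO problem.

The extension of DiSAC2 beyond three stages was conjectured in~\cite{Chen2010}. The later article~\cite{Chen2012} by the same authors reports successive refinability for bivariate Gaussian sources under arbitrary settings, so we claim no priority for that extension. We had access to the abstract of~\cite{Chen2012} but not to its proof, and our comparisons are with \cite{Chen2010} and~\cite{Wagner2008}. The projection we use is the standard one of linear least-squares estimation. Our contribution is the short derivation of the theorem from it.

\section{$N$-stage DiSAC2}
\label{sec3}
\subsection{Setup and notations}
\label{sec3.1}
Logarithms are natural. Let $(X,Y)$ be jointly Gaussian with zero means, unit variances and correlation $\rho$, where $|\rho|<1$. Encoder ENCx observes $X$ and encoder ENCy observes $Y$.

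At stage $k=1,\dots,N$, one encoder, chosen in advance, is \textit{active}. It sends a codeword $C_k$ at a rate $R_k\in[0,\infty)$, and both the BS and the other encoder receive it. The sum-rate so far is $S_k=R_1+\dots+R_k$. The reconstructions are
\begin{equation*}
X_k=\E[X|C_1,\dots,C_k],\qquad Y_k=\E[Y|C_1,\dots,C_k],
\end{equation*}
with $X_0=Y_0=0$. We call $X-X_k$ and $Y-Y_k$ the \textit{residuals}. Their variances are the distortions $D_{X_k}$ and $D_{Y_k}$.

The Wagner Surface is the graph of
\begin{multline}
R_{\rm DSC2}(D_X,D_Y)=\\
\frac12\log\frac{1-\rho^2+\sqrt{(1-\rho^2)^2+4\rho^2D_XD_Y}}{2D_XD_Y}
\label{surface}
\end{multline}
for $D_X,D_Y>0$. The argument of the logarithm is the unique positive root $z$ of $D_XD_Yz^2=(1-\rho^2)z+\rho^2$. Hence $S=R_{\rm DSC2}(D_X,D_Y)$ if and only if
\begin{equation}
D_XD_Y=(1-\rho^2)e^{-2S}+\rho^2e^{-4S}.
\label{product}
\end{equation}

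\subsection{Coding procedure}
\label{sec3.2}
At the start of stage $k$, let $U$ be the residual of the active encoder's source, and let $V$ be the other residual. The active encoder knows $U$, because it has heard all earlier codewords. Put $a=\E U^2$ and $q=e^{-2R_k}$. The codeword is the output of the rate-$R_k$ Gaussian test channel
\begin{equation}
C_k=(1-q)U+Z,\qquad Z\sim\mathcal N\big(0,\,q(1-q)a\big),
\label{channel}
\end{equation}
where $Z$ is independent of the sources and the earlier codewords. All variables are thus jointly Gaussian with zero mean. We write $A\perp B$ for $\E[AB]=0$.

Since $\E[UC_k]=\E C_k^2=(1-q)a$, the quantization error $U'=U-C_k$ satisfies
\begin{equation}
U'\perp C_k,\qquad \E U'^2=q\,\E U^2.
\label{error}
\end{equation}
Equivalently, $U$ given $C_k$ is $\mathcal N(C_k,qa)$, which is how the channel is specified in~\cite{Chen2010}. The scheme of that paper is the case $N=3$ with the order ENCx, ENCy, ENCx. Its three distortion constraints are the conditions $R_k\ge0$.

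\subsection{Successive refinement of DiSAC2}
\label{sec3.3}
The following statement contains \cite[Theorem~1]{Chen2010}.

\begin{theorem}
\label{main}
In the quadratic Gaussian DiSAC2 defined above, for any order of the encoders and any rates $R_1,\dots,R_N\ge0$,
\begin{equation*}
R_1+\dots+R_k=R_{\rm DSC2}(D_{X_k},D_{Y_k}),\qquad k=1,\dots,N.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
Let
\begin{equation*}
c_k=\E[(X-X_k)(Y-Y_k)],\qquad \Delta_k=D_{X_k}D_{Y_k}-c_k^2.
\end{equation*}
Both are symmetric in the two residuals. At stage $k$, project $V$ onto $U$ to write $V=bU+W$ with $W\perp U$. Then
\begin{equation}
c_{k-1}=b\,\E U^2,\qquad \Delta_{k-1}=\E U^2\,\E W^2.
\label{before}
\end{equation}

The stage replaces $U$ by $U'$ and leaves $b$ and $W$ alone. Indeed,
\begin{equation}
U=C_k+U',\qquad V=bC_k+(bU'+W).
\label{split}
\end{equation}
Here $W$ is orthogonal to $U$ and $Z$, hence to $C_k$ and $U'$. So $U'$ and $W$ are both orthogonal to $C_k$. They are also orthogonal to the earlier codewords, because $U$, $V$ and $Z$ are. By joint Gaussianity, the new residuals are therefore $U'$ and $bU'+W$. As $W\perp U'$,
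\begin{equation}
c_k=b\,\E U'^2,\qquad \Delta_k=\E U'^2\,\E W^2.
\label{after}
\end{equation}

By (\ref{error}), passing from (\ref{before}) to (\ref{after}) multiplies both quantities by $e^{-2R_k}$. They start at $c_0=\rho$ and $\Delta_0=1-\rho^2$, so
\begin{equation*}
D_{X_k}D_{Y_k}=\Delta_k+c_k^2=(1-\rho^2)e^{-2S_k}+\rho^2e^{-4S_k}.
\end{equation*}
This is (\ref{product}).
\end{IEEEproof}

\subsection{Additional theoretical properties}
\label{sec3.4}
\subsubsection{Explicit decoding}
By (\ref{split}), the BS adds $C_k$ to its estimate of the active source and $bC_k$ to its estimate of the other one, where $b=\rho e^{-2S_{k-1}}/a$. The active distortion is multiplied by $e^{-2R_k}$, and the other is read off from (\ref{product}). For example, with $t_k=e^{-2S_k}$, the variances called $\sigma_2^2$ and $\sigma_3^2$ in~\cite{Chen2010} are
\begin{equation*}
\frac{t_2(1-\rho^2+\rho^2t_2)}{D_{Y_2}}\qquad\text{and}\qquad
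\frac{t_3(1-\rho^2+\rho^2t_3)}{D_{X_3}}.
\end{equation*}

\subsubsection{The rates of the two channels}
In~\cite{Chen2010}, (\ref{surface}) is taken to be the minimum DSC2 sum-rate. For very unequal distortions it is only a lower bound, so we check that it is the minimum at every pair that DiSAC2 reaches.

By \cite[Theorem~1]{Wagner2008}, nonnegative rates $(R_X,R_Y)$ are achievable in DSC2 at positive distortions $(D_X,D_Y)$ if and only if $R_X+R_Y\ge R_{\rm DSC2}(D_X,D_Y)$ and
\begin{equation}
D_X\ge(1-\rho^2)x+\rho^2t,\qquad D_Y\ge(1-\rho^2)y+\rho^2t,
\label{side}
\end{equation}
where $x=e^{-2R_X}$, $y=e^{-2R_Y}$ and $t=xy$. (The theorem is stated for $0<\rho<1$. Negative $\rho$ follows by changing the sign of $Y$, and $\rho=0$ is the classical case of independent sources.)

\begin{proposition}
\label{rates}
In the setting of Theorem~\ref{main}, let $R_X$ and $R_Y$ be the total rates used by ENCx and ENCy through stage $k$. Then $(R_X,R_Y)$ lies in the DSC2 rate region for $(D_{X_k},D_{Y_k})$ and has the smallest sum in that region.
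\end{proposition}

\begin{IEEEproof}
By Theorem~\ref{main}, it suffices to verify (\ref{side}). Before the first stage, both inequalities are equalities. Suppose they hold before some stage, in which by symmetry ENCx is active. Both sides of the first inequality are multiplied by $q$. The right side of the second falls by $(1-q)\rho^2t$. Its left side, $b^2D_X+\E W^2$, falls by
\begin{equation*}
(1-q)b^2D_X=(1-q)\rho^2t^2/D_X\le(1-q)\rho^2t.
\end{equation*}
Here we used $bD_X=\rho t$, and $D_X\ge t$, which follows from the first inequality since $x\ge t$.
\end{IEEEproof}

\section{Extension to block codes}
\label{sec4}
The output of a finite codebook is not Gaussian, so the test-channel model is an idealization. Our proof tracks only second moments, and these carry over to block codes. We use the random spherical codes of Sakrison~\cite{Sakrison1968}. That their performance depends only on second moments is well known; see \cite{Lapidoth1997} and~\cite{Kipnis2020}.

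\begin{proposition}
\label{block}
Fix $N$, the order of the encoders and the rates. Let $(\mathbf X,\mathbf Y)$ consist of $n$ independent copies of $(X,Y)$. There are deterministic codes, with $\lceil e^{nR_k}\rceil$ possible messages at stage $k$, such that:
\begin{enumerate}
\item each message depends only on the active encoder's source and the earlier messages;
\item for every $k$, the mean squared errors per sample after stage $k$ tend to $(D_{X_k},D_{Y_k})$ as $n\to\infty$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Write $\langle\mathbf u,\mathbf v\rangle=\frac1n\sum_iu_iv_i$ and $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$. Start with zero estimates, and do nothing at stages of rate zero. At any other stage $k$, let $a,b,q$ be the constants of Sec.~\ref{sec3}, and let $\mathbf U,\mathbf V$ be the errors of the current estimates of the active source and the other source. Draw a fresh codebook of $\lceil e^{nR_k}\rceil$ independent uniform points on the sphere of squared norm $(1-q)a$. The active encoder sends the index of the first codeword $\mathbf C$ that maximizes $\langle\mathbf U,\mathbf C\rangle$. The estimates are increased by $\mathbf C$ and $b\mathbf C$, respectively.

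We show by induction that the Gram matrix of the two errors converges in probability to the covariance matrix of the two residuals. Initially this is the law of large numbers. Assume it holds before stage $k$, and put $\mathbf W=\mathbf V-b\mathbf U$. Then $\|\mathbf U\|^2\to a>0$ and $\langle\mathbf U,\mathbf W\rangle\to0$. Two inner products remain to be found.

First, for $0<s<1$, a uniform direction has cosine at least $s$ with a given direction with probability $(1-s^2)^{n/2+o(n)}$. The best of $\lceil e^{nR_k}\rceil$ independent trials therefore has cosine tending to $\sqrt{1-q}$ in probability. Hence
\begin{equation*}
\langle\mathbf U,\mathbf C\rangle\to(1-q)a=\E[UC_k].
\end{equation*}

Second, the component of $\mathbf W$ along $\mathbf U$ has norm tending to zero. Let $\mathbf W^\perp$ be the remaining component. Given $(\mathbf U,\mathbf V)$, the law of $\mathbf C$ is invariant under orthogonal maps that fix $\mathbf U$, so
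\begin{equation*}
\E\big[\langle\mathbf W^\perp,\mathbf C\rangle^2\,\big|\,\mathbf U,\mathbf V\big]\le\frac{(1-q)a\,\|\mathbf W\|^2}{n-1}\to0
\end{equation*}
in probability. Hence $\langle\mathbf W,\mathbf C\rangle\to0=\E[WC_k]$.

Thus the Gram matrix of $(\mathbf U,\mathbf W,\mathbf C)$ tends to the covariance matrix of $(U,W,C_k)$. By (\ref{split}), the new errors and the new residuals are the same linear combinations of these two triples. This completes the induction.

The estimates have norms bounded independently of $n$, and $\|\mathbf X\|^2$ and $\|\mathbf Y\|^2$ are uniformly integrable. The $2N$ squared errors therefore converge in $L^1$. For each $n$, fix codebooks for which the expected sum of their absolute deviations from the limits is at most its average over all codebooks.
\end{IEEEproof}

\section{Conclusions}
\label{sec5}
In the quadratic Gaussian case, a stage of DiSAC2 shrinks the error cross-covariance and the error determinant by the same factor, which depends only on the rate of the stage. This fact proves the successive refinement theorem of~\cite{Chen2010}, with no restriction on the number or order of the stages. Long block codes attain the same operating points in the limit. Like the original theorem, ours compares DiSAC2 with encoders that cannot hear each other. It makes no claim of optimality among all schemes that use overheard messages.

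\begin{thebibliography}{99}
\bibitem{Chen2010}
Z.~Chen, G.~Barrenetxea, and M.~Vetterli, ``Distributed successive approximation coding using broadcast advantage: The two-encoder case,'' arXiv:1010.3519, 2010.

\bibitem{Wagner2008}
A.~B. Wagner, S.~Tavildar, and P.~Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, pp.~1938--1961, 2008. Numbering as in arXiv:cs/0510095.

\bibitem{Courtade2016}
T.~A. Courtade, ``Strengthening the entropy power inequality,'' arXiv:1602.03033, 2016.

\bibitem{Equitz1991}
W.~Equitz and T.~Cover, ``Successive refinement of information,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~2, pp.~269--275, 1991.

\bibitem{Berger2008}
J.~Chen and T.~Berger, ``Successive Wyner--Ziv coding scheme and its application to the quadratic Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~4, 2008.

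\bibitem{Chen2012}
Z.~Chen, G.~Barrenetxea, and M.~Vetterli, ``Distributed successive refinement of multiview images using broadcast advantage,'' \emph{IEEE Trans. Image Process.}, vol.~21, no.~11, 2012.

\bibitem{Sakrison1968}
D.~J. Sakrison, ``A geometric treatment of the source encoding of a Gaussian random variable,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~3, pp.~481--486, 1968.

\bibitem{Lapidoth1997}
A.~Lapidoth, ``On the role of mismatch in rate distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, pp.~38--47, 1997.

\bibitem{Kipnis2020}
A.~Kipnis and G.~Reeves, ``Gaussian approximation of quantization error for estimation from compressed data,'' arXiv:2001.03243, 2020.
\end{thebibliography}

\end{document}
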